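\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NRMD}{\texorpdfstring{\ensuremath{\mathrm{NRMD}^{\neg}}}{NRMD}}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\move}{\operatorname{move}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\triple}{\mathsf{triple}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\sC}{\mathbf{C}}

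\title{A short proof of the equivalence of core SPARQL,\\
Relational Algebra and non-recursive Datalog\\ under multiset semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angles, Gutierrez and Hern\'andez showed that three multiset query languages
simulate each other on finite databases, when data and answers may be
re-encoded: SPARQL patterns built with AND, UNION, FILTER, EXCEPT and SELECT;
non-recursive Datalog with safe negation; and relational algebra with
arithmetic union and filter difference. We give a short, self-contained proof
of this theorem. It has two inductions: one translates a common extension of
SPARQL and the algebra into Datalog, and the other translates Datalog into a
common fragment of the two. One lemma on equality types handles unbound
variables, compatibility and three-valued filters. No query is put in normal
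form and no filter is rewritten.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multiset records how many times each of its elements occurs. When queries
return multisets, a translation between languages has to reproduce these
numbers, and the familiar translations for sets may fail to do so. For example,
splitting the filter $x=c\lor y=c$ into a union counts twice every solution that
passes both tests. SPARQL adds a second difficulty. Its solutions may leave
variables unbound, and a test on an unbound variable can be neither true nor
false.

Angles, Gutierrez and Hern\'andez~\cite{AGH} proved that, despite these
difficulties, the relational core of SPARQL has the same expressive power as
Non-Recursive Multiset Datalog with Safe Negation (\NRMD) and as a Multiset
Relational Algebra (MRA). This article gives a simpler proof of their theorem.

\paragraph{Related Work.}
First, we consider the two earlier proofs. Angles and Gutierrez~\cite{AG16}
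gave a first version of the result, using four translations and a normal form
for Datalog. They split a disjunctive filter into mutually exclusive cases by a
two-valued identity. The full treatment in~\cite{AGH} accounts for filter
errors and gives six translations. They rest on a normal form for patterns, a
normal form for programs justified on derivation trees, and a rewriting of
filters that needs an auxiliary error condition and a termination proof.
Transitivity would allow three of the six to be dropped, but any remaining cycle
would still use both normal forms and the filter rewriting.

Second, we list what we borrow. MRA goes back to Dayal et al.~\cite{DGK}, and
the counting of derivation trees to Mumick et al.~\cite{MPR}. Writing that count
as a sum of products is standard; see Green et al.~\cite{GKT}.
Cyganiak~\cite{Cyg} and Polleres~\cite{Pol} represented unbound variables by
nulls, and Polleres assigned a predicate to each subpattern. We take
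from~\cite{AG16,AGH} the stored list of terms and the encoding of each copy of a
fact by its own IRI, and from~\cite{AGH} the marker solution that carries the
variables of an empty answer. Equality types are a standard tool of logic, and
our use of them extends the case splitting of~\cite{AG16}. Guagliardo and
Libkin~\cite{GL} eliminated three-valued logic from SQL by a syntactic
translation.

Finally, joining with the active domain is the classical device in the proof of
Codd's theorem~\cite{AHV}. Badia et al.~\cite{BKN} use it over semirings, for an
algebra that differs from MRA in having truncated subtraction and duplicate
elimination. Our proof invokes no theorem from any of these works.

\paragraph{Objectives and Contributions.}
Our objective is to prove the theorem of~\cite{AGH} for the same languages and
the same notion of simulation. The proof follows the scheme
\[
\NRMD \ \xrightarrow{\ \text{Lemma~\ref{lem:out}}\ }\
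\text{plain expressions}\ \subseteq\
\begin{matrix}\text{SPARQL}\\ \text{MRA}\end{matrix}\ \subseteq\
\text{expressions}\ \xrightarrow{\ \text{Lemma~\ref{lem:in}}\ }\ \NRMD ,
\]
where the inclusions only change the way stored data is accessed. Three
observations make it short.
\begin{enumerate}
\item[(1)] SPARQL and MRA use the same operators, so each arrow serves both
languages.
\item[(2)] Write solutions as rows of one fixed width. What a filter,
projection, renaming or join does to rows depends only on equalities among
their entries and a few constants. Every row has exactly one pattern of
equalities, so one rule per pattern counts it exactly once.
\item[(3)] Given a duplicate-free list of constants, a single algebraic
construction passes between the columns of a predicate and the variables of a
rule. It translates arbitrary rules directly.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lang} defines the
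languages. Sections~\ref{sec:in} and~\ref{sec:out} give the two translations.
Section~\ref{sec:thm} states and proves the theorem, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multisets}

A \emph{multiset} $M$ is a function with values in $\mathbb N$ and finite
support; $M(a)$ is the \emph{multiplicity} of $a$. We write $[P]$ for $1$ if the
statement $P$ holds and for $0$ otherwise.

A \emph{term} is a variable or an element of the set $\sC$ of constants. A
\emph{mapping} is a function from a finite set of variables to $\sC$. Mappings
are \emph{compatible}, written $\mu_1\sim\mu_2$, if they agree wherever both are
defined. A \emph{condition} is a Boolean combination of equalities between terms
and tests $\bound(x)$. Under a mapping $\mu$, the test $\bound(x)$ is true if
$x\in\dom(\mu)$ and false otherwise. An equality has the value \emph{error} if
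it mentions a variable outside $\dom(\mu)$, and its usual value otherwise.
Conjunction and disjunction are minimum and maximum in the order
$\text{false}<\text{error}<\text{true}$, and negation reverses this order. We
write $\mu\models\varphi$ if the value of $\varphi$ is true.

We use six operators on multisets of mappings:
\begin{align*}
(M\Join N)(\mu)&=\sum_{\mu_1\sim\mu_2,\ \mu_1\cup\mu_2=\mu}M(\mu_1)N(\mu_2),
&(\pi_W M)(\mu)&=\sum_{\nu|_W=\mu}M(\nu),\\
(M\cup N)(\mu)&=M(\mu)+N(\mu),
&(\sigma_\varphi M)(\mu)&=M(\mu)\,[\mu\models\varphi],\\
(M\setminus N)(\mu)&=M(\mu)\,[N(\mu)=0],
&(\rho_{x/y}M)(\mu)&=M(\mu^{x\leftrightarrow y}).
\end{align*}
Here $W$ is a finite set of variables, and $\mu^{x\leftrightarrow y}$ is $\mu$
with the variables $x$ and $y$ exchanged.

An \emph{atom} has the form $p(s_1,\dots,s_k)$, where $p$ is a predicate of
arity $k\ge0$ and the $s_i$ are terms. A \emph{fact} is an atom without
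variables. A \emph{vocabulary} $\tau$ is a finite set of predicates, and a
\emph{database over $\tau$} is a multiset of facts with predicates in $\tau$.
The value $\ev{A}{D}$ of an atom $A$ on a database $D$ gives multiplicity
$D(\mu A)$ to each mapping $\mu$ with domain $\var(A)$, and $0$ to all other
mappings.

\subsection{Comparing the expressive power of query languages}

A query language consists of queries, databases, answers and an evaluation
function $\Eval$.

\begin{definition}[Simulation~\cite{AGH}]
A \emph{simulation} of a language $\mathcal L_1$ in a language $\mathcal L_2$ is
a triple of functions, $f$ on queries, $g$ on databases and $h$ on answers, such
that
\[
\Eval_1(Q,D)=h\bigl(\Eval_2(f(Q),g(D))\bigr)
\]
for all queries $Q$ and databases $D$ of $\mathcal L_1$. Two languages have the
\emph{same expressive power} if each has a simulation in the other.
\end{definition}

We specify $h$ only on the answers that arise in this equation. Datalog and the
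algebra are taken over an arbitrary fixed vocabulary or schema, which determines
that of the simulating language.

All sets of names (constants, variables, attributes, predicates, IRIs) are
countably infinite. In each simulation we identify the names of $\mathcal L_1$
with names of $\mathcal L_2$ by an injection that leaves infinitely many unused.
The unused names are called \emph{reserved}. They include a constant $\bot$ and
a unary predicate $\adom$, which therefore occur in no input query or database.

\section{The three query languages}\label{sec:lang}

We restate the languages of~\cite[Sections~3--5]{AGH} in the notation above.

\subsection{Multiset SPARQL}

The constants are IRIs and literals. A database is an RDF graph, that is, a
finite set of triples of constants whose first two entries are IRIs. A
\emph{triple pattern} is such a triple with one or more entries replaced by
variables. Reading $(s,p,o)$ as $\triple(s,p,o)$, a graph is a database without
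duplicates and a triple pattern is evaluated as an atom.

\emph{Patterns} are built from triple patterns with AND, UNION, EXCEPT,
FILTER~$\varphi$ and SELECT~$W$, which denote $\Join$, $\cup$, $\setminus$,
$\sigma_\varphi$ and $\pi_W$. The atomic filter conditions are $x=c$, $x=y$ and
$\bound(x)$. There is no restriction on the variables of the operands, of
$\varphi$ or of $W$. An answer is a multiset of mappings.

\subsection{Non-Recursive Multiset Datalog with Safe Negation (\NRMD)}

A \emph{rule} $r$ has the form
\[
H\gets A_1,\dots,A_j,\neg B_1,\dots,\neg B_l\qquad(j\ge1,\ l\ge0).
\]
The head $H$ contains no constant, each body atom contains a variable, and each
variable of $r$ occurs in some $A_i$ (\emph{safety}). A \emph{query} over $\tau$
is a pair $(L,\Pi)$, where the goal $L$ is an atom without constants and the
program $\Pi$ is a finite set of rules. The predicates of $\tau$ head no rule,
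and every other predicate in the query heads at least one. The program is
\emph{non-recursive}: its predicates can be ordered so that in each rule those
of the body precede that of the head.

Given a database $D$, let $m(F)$ be the number of derivation trees of a fact
$F$. A stored fact has one tree per copy, so $m(F)=D(F)$ for predicates in
$\tau$. Any other tree is obtained by choosing a rule $r$, a mapping $\theta$ on
$\var(r)$ such that no $\theta B_i$ has a tree, and a tree for each
$\theta A_i$; its root is $\theta H$. By safety the subtrees determine $\theta$.
So for predicates outside $\tau$,
\begin{equation}\label{eq:count}
m(F)=\sum_{r\in\Pi}\ \sum_{\theta:\ \theta H=F}w_r(\theta),
\qquad
w_r(\theta)=\prod_{i=1}^{j}m(\theta A_i)\prod_{i=1}^{l}[m(\theta B_i)=0].
\end{equation}
The answer to $(L,\Pi)$ is the set $\var(L)$ together with the multiset that
gives multiplicity $m(\theta L)$ to each $\theta$ with domain $\var(L)$.

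Rules are safe and heads have no constants, so induction along the order of the
predicates gives:
\begin{equation}\label{eq:range}
\text{if $m(F)>0$ or $w_r(\theta)>0$, then $F$, respectively $\theta$, uses only
constants of $D$.}
\end{equation}

\subsection{Multiset Relational Algebra (MRA)}

We treat attributes as variables. A \emph{relation} is a finite set of
attributes together with a multiset of mappings having exactly that domain. A
schema lists finitely many relation names with their attributes, a database
assigns a relation to each name, and an answer is a relation.

Queries are built from relation names with the six operators, subject to the
following \emph{typing rules}. The operands of $\cup$ and of $\setminus$ have
the same attributes. In $\sigma_\varphi$ and $\pi_W$ only attributes of the
operand are mentioned, and $\varphi$ does not use $\bound$. In $\rho_{x/y}$, the
variable $x$ is an attribute of the operand and $y$ is not another one. Under
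these rules no error occurs, and $\rho_{x/y}$ renames $x$ to $y$. The attributes
of a result are the usual ones.

After ordering its attributes $\bar v$, we read a stored relation $R$ as a
multiset of facts $R(\bar c)$, and the relation name as the atom $R(\bar v)$.

\subsection{A common extension and a common fragment}

\begin{definition}[Expressions]
An \emph{expression} is anything built from atoms with the six operators. Its
value on a database $D$ is written $\ev{E}{D}$. An expression is \emph{plain} if
the arguments of each atom are distinct variables (its attributes), the typing
rules hold, $\rho$ is absent, and every condition is a single equality between a
variable and a term.
\end{definition}

Under the readings above, every SPARQL pattern and every MRA query is an
expression. Conversely, every operator in a plain expression is available in
both languages.

\section{From SPARQL and MRA to \NRMD}\label{sec:in}

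\subsection{Translating databases}

\begin{definition}[Database $D^+$]
Let $U$ consist of $\bot$ and the constants occurring in a database $D$. The
database $D^+$ is $D$ together with one copy of $\adom(a)$ for each $a\in U$.
\end{definition}

\subsection{Translating queries}

Call a set $\Psi\subseteq\sC^k$, $k\ge1$, \emph{equality-determined} if there is
a finite $C\subseteq\sC$ such that membership of $\bar a$ in $\Psi$ depends only
on which of the equalities $a_i=a_j$ and $a_i=c$, for $c\in C$, hold.

\begin{lemma}[Equality types]\label{lem:types}
For every equality-determined $\Psi\subseteq\sC^k$ there is an \NRMD\ program
with a predicate $\psi$ such that, on every database $D^+$,
\[
m(\psi(\bar a))=[\bar a\in\Psi\cap U^k].
\]
\end{lemma}

\begin{proof}
The rule $\eq(v,v)\gets\adom(v)$ gives $m(\eq(a,b))=[a=b\in U]$. Let $K$ be the
set of atoms $\eq(v_i,s)$ with $1\le i\le k$ and $s\in\{v_1,\dots,v_k\}\cup C$.
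The \emph{type} of $\bar a$ is the set of atoms in $K$ whose two arguments
become equal when $\bar a$ is substituted for $\bar v$. For each $S\subseteq K$
such that all tuples of type $S$ lie in $\Psi$, take the rule
\[
\psi(\bar v)\gets\adom(v_1),\dots,\adom(v_k),\ S,\
\{\neg B: B\in K\setminus S\}.
\]
There is at least one such rule, because no tuple has type $\emptyset$. By
\eqref{eq:count}, the rule for $S$ contributes $1$ to $m(\psi(\bar a))$ if
$\bar a\in U^k$ has type $S$, and $0$ otherwise. The rule for the type of
$\bar a$ is present exactly when $\bar a\in\Psi$.
\end{proof}

Now fix an expression $E$ that does not mention $\bot$, and a list
$\bar x=(x_1,\dots,x_n)$, $n\ge1$, of distinct variables containing all those
written in $E$. Consider the mappings whose domain is contained in $\bar x$ and
whose values differ from $\bot$. The \emph{row} $\hat\mu$ of such a mapping has
$i$-th entry $\mu(x_i)$ if this is defined, and $\bot$ otherwise. The
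correspondence $\mu\mapsto\hat\mu$ is a bijection onto $\sC^n$.

\begin{lemma}\label{lem:in}
Suppose that every atom of $E$ contains a variable. Then there is an \NRMD\
program with a predicate $p$ such that, for every database $D$ not mentioning
$\bot$, the multiplicities on $D^+$ satisfy
\[
m(p(\hat\mu))=\ev{E}{D}(\mu)\quad\text{for all }\mu .
\]
\end{lemma}

\begin{proof}
We use induction on the subexpressions, keeping $\bar x$ fixed. Let $p_1,p_2$ be
the predicates for the operands, and let $\bar y,\bar z$ be lists of $n$ new
variables each. Add the rules below, where $\psi$ is supplied by
Lemma~\ref{lem:types} for the set $\Psi$ in the last column. Each occurrence of
a subexpression uses new predicates for everything it defines.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Expression & Rules & $\Psi$\\
\midrule
atom $A$ & $p(\bar x)\gets A,\psi(\bar x)$
 & $\{\hat\mu:\dom(\mu)=\var(A)\}$\\
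$E_1\Join E_2$
 & $p(\bar x)\gets p_1(\bar y),p_2(\bar z),\psi(\bar y,\bar z,\bar x)$
 & $\{(\hat\mu_1,\hat\mu_2,\hat\mu):\mu_1\sim\mu_2,\ \mu=\mu_1\cup\mu_2\}$\\
$\pi_W E_1$ & $p(\bar x)\gets p_1(\bar y),\psi(\bar y,\bar x)$
 & $\{(\hat\nu,\hat\mu):\mu=\nu|_W\}$\\
$\rho_{x/y}E_1$ & the same
 & $\{(\hat\nu,\hat\mu):\mu=\nu^{x\leftrightarrow y}\}$\\
$\sigma_\varphi E_1$ & the same
 & $\{(\hat\nu,\hat\mu):\mu=\nu,\ \nu\models\varphi\}$\\
$E_1\cup E_2$
 & $p(\bar x)\gets p_1(\bar x)$;\quad $p(\bar x)\gets p_2(\bar x)$ & \\
$E_1\setminus E_2$ & $p(\bar x)\gets p_1(\bar x),\neg p_2(\bar x)$ & \\
\bottomrule
\end{tabular}
\end{center}

Each $\Psi$ is equality-determined, with $C$ consisting of $\bot$ and the
constants of $E$. For an atom, it specifies which entries are $\bot$. For a
join, $(\bar a,\bar b,\bar d)\in\Psi$ says that for every $i$,
\[
a_i=b_i=d_i\quad\text{or}\quad(a_i=\bot\text{ and }b_i=d_i)
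\quad\text{or}\quad(b_i=\bot\text{ and }a_i=d_i).
\]
For $\pi$ and $\rho$, each entry of the second row equals $\bot$ or a specified
entry of the first. For $\sigma_\varphi$, the equalities among the entries of
$\hat\nu$ and the elements of $C$ determine whether each atomic condition is
true, false or error. Hence they determine the value of $\varphi$.

The program is safe and non-recursive, its heads have no constants, and each
body atom has a variable. It remains to compare multiplicities. For a join,
\eqref{eq:count} and the induction hypothesis give
\[
m(p(\hat\mu))=\sum_{\mu_1,\mu_2}\ev{E_1}{D}(\mu_1)\,\ev{E_2}{D}(\mu_2)\,
\bigl[(\hat\mu_1,\hat\mu_2,\hat\mu)\in\Psi\cap U^{3n}\bigr].
\]
No operator introduces constants, so every mapping in the value of a
subexpression has its row in $U^n$. The restriction to $U^{3n}$ can therefore be
dropped, and what is left is the definition of $\Join$. In the same way, for
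$\pi$, $\rho$ and $\sigma$ we obtain
$\sum_\nu\ev{E_1}{D}(\nu)[(\hat\nu,\hat\mu)\in\Psi]$, which is the definition of
the operator. For an atom we obtain $D(\mu A)$ if $\dom(\mu)=\var(A)$, and $0$
otherwise. The last two lines of the table give
$\ev{E_1}{D}(\mu)+\ev{E_2}{D}(\mu)$ and
$\ev{E_1}{D}(\mu)[\ev{E_2}{D}(\mu)=0]$.
\end{proof}

\begin{example}
Consider the filter $x=c\lor y=c$ on rows for $(x,y)$. The row $(c,c)$ passes
both tests, and the row $(c,\bot)$ passes one and raises an error in the other.
Each is accepted by exactly one rule for $\psi$ and keeps its multiplicity. On
the row $(\bot,\bot)$ the filter raises an error, and no rule accepts it.
\end{example}

\subsection{Translating query answers}

\begin{lemma}\label{lem:simin}
SPARQL and MRA have simulations in \NRMD.
\end{lemma}

\begin{proof}
Read the database as a multiset of facts $D$, let $g(D)=D^+$, and apply
Lemma~\ref{lem:in} to the query. For SPARQL, take the goal $p(\bar x)$ and let
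$h$ replace each row $\hat\mu$ by $\mu$.

For an MRA query with attributes $\bar v$, add the rule
$\ans(\bar v)\gets p(\bar x)$ and take the goal $\ans(\bar v)$. In every derived
row the entries outside $\bar v$ are $\bot$. So this rule merges no rows, and
$h$ is the identity. (If the schema has a relation name $R$ without attributes,
first give it one column holding a fixed constant other than $\bot$, and read
the name as $\pi_\emptyset R(x)$. Then every atom has a variable.)
\end{proof}

\section{From \NRMD\ to SPARQL and MRA}\label{sec:out}

\subsection{Translating databases}

We again start from $D^+$, and store it so that each target language can compute
any atom $R(v_1,\dots,v_k)$ with distinct variables.

For MRA, store the facts of each predicate $R$, with their multiplicities, as a
relation with reserved attributes $t_1,\dots,t_k$. The atom is computed by
$\rho_{t_1/v_1}\cdots\rho_{t_k/v_k}R$.

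For SPARQL, identify constants and predicates with IRIs, and reserve IRIs
$\alpha_0,\alpha_1,\dots$. For each copy of a fact $R(c_1,\dots,c_k)$ in $D^+$,
take a new IRI $u$ and store the triples
$(u,\alpha_0,R),(u,\alpha_1,c_1),\dots,(u,\alpha_k,c_k)$. With a new variable
$w$, the atom is computed by
\[
\mathrm{SELECT}\ \{v_1,\dots,v_k\}\
\bigl((w,\alpha_0,R)\AND(w,\alpha_1,v_1)\AND\cdots\AND(w,\alpha_k,v_k)\bigr),
\]
because the inner pattern has one solution for each copy of an $R$-fact.

Replacing atoms in these two ways turns any plain expression $E$ into an MRA
query and into a SPARQL pattern. Both have the value $\ev{E}{D^+}$ on the stored
data.

\subsection{Translating queries}

Let $E$ be plain, let $Y=\{y_1,\dots,y_t\}$ be disjoint from its attributes, and
let $e$ be a list of equalities, each between a variable and a term, whose
variables are attributes of $E$ or belong to $Y$. Put
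\[
\move(E,e,Y)=\pi_Y\,\sigma_e\bigl(E\Join\adom(y_1)\Join\cdots\Join\adom(y_t)\bigr),
\]
where $\sigma_e$ stands for one selection per equality. This is a plain
expression with attributes $Y$. Each $\adom$ fact occurs once, so for $\theta$
with domain $Y$,
\begin{equation}\label{eq:move}
\ev{\move(E,e,Y)}{D^+}(\theta)
=[\theta(Y)\subseteq U]\sum_{\nu:\ \nu\cup\theta\,\models\,e}\ev{E}{D^+}(\nu).
\end{equation}

\begin{lemma}\label{lem:out}
For every \NRMD\ query $(L,\Pi)$ there is a plain expression with attributes
$\var(L)$ whose value on $D^+$ is the answer to $(L,\Pi)$ on $D$, for every
database $D$.
\end{lemma}

\begin{proof}
Let $z_1,z_2,\dots$ be variables not in the query. Following the order of the
predicates, we construct for each $k$-ary $p$ a plain expression $E_p$ with
attributes $z_1,\dots,z_k$ that gives multiplicity $m(p(\bar a))$ to the mapping
$\bar z\mapsto\bar a$. For a stored predicate, take $E_p=p(z_1,\dots,z_k)$.

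For an atom $A=q(s_1,\dots,s_k)$, let $e_A$ be the list
$z_1=s_1,\dots,z_k=s_k$. Once $E_q$ has been constructed, and for any set
$Y\supseteq\var(A)$ of variables of the query, put
\[
A^Y=\move(E_q,e_A,Y).
\]
For each $\theta$, exactly one $\nu$ on $z_1,\dots,z_k$ satisfies $e_A$ together
with $\theta$. By \eqref{eq:move}, $A^Y$ gives $\theta$ the multiplicity
$[\theta(Y)\subseteq U]\,m(\theta A)$.

Now let $r$ be a rule $H\gets A_1,\dots,A_j,\neg B_1,\dots,\neg B_l$ for a
$k$-ary predicate $p$, and let $Y=\var(r)$. Associating differences to the left,
put
\[
E_r=(A_1^Y\Join\cdots\Join A_j^Y)\setminus B_1^Y\setminus\cdots\setminus B_l^Y .
\]
All operands have attributes $Y$. Thus $E_r$ gives $\theta$ the multiplicity
$[\theta(Y)\subseteq U]\,w_r(\theta)$, which is $w_r(\theta)$ by
\eqref{eq:range}. By \eqref{eq:move} and \eqref{eq:range}, the expression
$\move(E_r,e_H,\{z_1,\dots,z_k\})$ gives $\bar z\mapsto\bar a$ the multiplicity
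\[
\sum_{\theta:\ \theta H=p(\bar a)}w_r(\theta).
\]
Let $E_p$ be the union of these expressions over all rules for $p$. It is
correct by \eqref{eq:count}.

Finally, $L^{\var(L)}$ gives $\theta$ the multiplicity $m(\theta L)$, again
using \eqref{eq:range}.
\end{proof}

\subsection{Translating query answers}

\begin{lemma}\label{lem:simout}
\NRMD\ has simulations in MRA and in SPARQL.
\end{lemma}

\begin{proof}
Let $g$ store $D^+$ as described above, let $E$ be given by
Lemma~\ref{lem:out}, and put $V=\var(L)$. For MRA, let $f(L,\Pi)$ be $E$ with
its atoms replaced, and let $h$ be the identity.

A SPARQL answer does not list its variables, so $V$ would be lost if the answer
were empty. Take a variable $w\notin V$, and let $e$ list the equalities
$y=\bot$ for $y\in V\cup\{w\}$. By \eqref{eq:move}, the value of
$N=\move(\adom(w),e,V)$ is one copy of the \emph{marker}, the mapping that sends
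every variable of $V$ to $\bot$. Let $f(L,\Pi)$ be $E\cup N$ with its atoms
replaced. Its answer is nonempty and all its mappings have domain $V$. The
function $h$ reads off $V$ and removes one copy of the marker. This also works
when $V=\emptyset$.
\end{proof}

\begin{remark}
The relation $\adom$ cannot simply be omitted. Let $D$ consist of two copies of
$q(a)$. On $D$ alone, an MRA query with $k$ attributes can return only the tuple
$(a,\dots,a)$, and its multiplicity is divisible by $2^k$; each of the six
operators preserves this property. However, the goal $p(x,y)$ with the rule
$p(x,x)\gets q(x)$ returns $(a,a)$ twice. So the translation
in~\cite[Section~7.2]{AGH}, which stores no auxiliary relation and keeps the
multiplicities of answers, does not cover repeated variables in a head.
Lemma~\ref{lem:out} covers them.
\end{remark}

\section{The three languages have the same expressive power}\label{sec:thm}

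\begin{theorem}\label{thm:main}
The languages SPARQL, \NRMD\ and MRA of Section~\ref{sec:lang} have the same
expressive power.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:simin} and~\ref{lem:simout} give four of the six simulations.
If $(f,g,h)$ simulates $\mathcal L_1$ in $\mathcal L_2$ and $(f',g',h')$
simulates $\mathcal L_2$ in $\mathcal L_3$, then
$(f'\circ f,\ g'\circ g,\ h\circ h')$ simulates $\mathcal L_1$ in
$\mathcal L_3$. Composing through \NRMD\ gives the other two.
\end{proof}

The definition of simulation allows arbitrary functions, but the proof makes no
use of that freedom. The database translations only list the constants and
change the storage format. Apart from adjusting names and the list of variables,
the answer translations only erase $\bot$ entries or remove one marker. The
query translations are computable. In particular, the rules of
Lemma~\ref{lem:types} can be found by testing the tuples over $C$ and $k$
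further constants, since these realize every type that occurs.

\section{Conclusions}\label{sec:concl}

We proved the equivalence theorem of~\cite{AGH} with two inductions and one
lemma on equality types. The correctness of each step is a comparison with the
sum of products~\eqref{eq:count}. The three-valued truth tables play no part
beyond the fact that the value of a filter is determined by the values of its
atomic conditions. The translations are chosen for ease of proof: enumerating
types produces programs of exponential size, and we make no claim about
efficiency.

\end{document}
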